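# A Sharp Sparsity Threshold for Quantile Forward Regression with Bounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of quantile forward regression, run on the sample check loss from the empty model. We assume i.i.d. data, polynomially many bounded covariates, and a conditional density that is bounded above, and bounded below near the quantile. Predictions are truncated at $\log n$. Against predictors of $\ell_1$ norm $V=n^\nu$, $0<\nu\le1/3$, the worst-case remainder in the oracle inequality is $\sqrt{V^3/n}$ up to logarithms. Suppose the conditional quantile has an $s$-sparse approximation of bounded Euclidean norm and the response is uniformly integrable. Then the method is consistent for $s\le n^{2/3-\delta}$, and can be inconsistent under every stopping rule for $s\ge n^{2/3+\delta}$. The lower bounds hold at every quantile level, in correctly specified sparse models with Gaussian errors and a correlation matrix tending to the identity. These models have rare categories with large effects, and no intercept. Smoothing the loss restores the rate $V/\sqrt n$ up to logarithms.

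Keywords: Forward regression; Quantile regression; Lower bounds; Smoothing

JEL classification: C13, C21, C55

## 1 Introduction

Forward regression is a simple way to fit the quantile regression of Koenker and Bassett (1978) with many covariates. Each step adds the covariate that lowers the check loss most, and all coefficients are refitted. Chen (2022) studies this method. His approximation guarantees concern the path computed from the population loss. His comparison of the sample path with an $s$-sparse predictor needs $s/K\to0$ and $s^2K^2\log p/n\to0$, where $K$ is the number of steps. This forces $s=o(n^{1/4})$.

Related methods need much less. Least squares forward regression attains the rate $s\log p/n$ under a sparse eigenvalue condition (Kozbur, 2020). With bounded covariates, minimizing the check loss over an $\ell_1$ ball of radius $V$ has regret $O(V\sqrt{\log p/n})$ (Bühlmann and van de Geer, 2011). One would therefore expect quantile forward regression to work whenever $s\log p/n\to0$, at least for well-conditioned designs.

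We show that it does not, and we locate the boundary. The results below assume bounded covariates, the density conditions of section 3, and truncated predictions.

1. Against an $\ell_1$ ball of radius $V=n^\nu$, $0<\nu\le1/3$, the worst-case remainder is $\sqrt{V^3/n}$ up to logarithms. For sparse predictors of bounded Euclidean norm, the boundary of consistency is $s=n^{2/3}$.
2. A well-conditioned correlation matrix does not improve this. For $s=n^\sigma$ with $2/3<\sigma<1$, we construct a Gaussian-error model with asymptotically uncorrelated covariates, $s$ of which have coefficient $s^{-1/2}$. None of these $s$ covariates is selected in the first $cn/\log^3n$ steps. This is the main result. It also shows that conditions on correlations and signal strength alone cannot give the selection consistency that Chen (2022) asks about.
3. The kink of the loss is the cause. Smoothing it at bandwidth $K\log(np)/n$ gives the remainder $V/\sqrt n$ up to logarithms.

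The exponent has a short explanation. After about $s$ steps, about $s$ residuals may be zero. They can give the average loss a kink of size $s/n$. A relevant covariate offers a slope of size $s^{-1/2}$, so the kink can block it once $s>n^{2/3}$.

The difficulty is to make the algorithm reach such a kink despite refitting and sampling noise. We use the fact that, once many fixed effects are fitted, the sample loss is exactly flat near zero in their common level. Two covariates that differ mainly in flat directions are almost uncorrelated, yet the algorithm compares them with almost no noise. A sequence of such comparisons makes it perform a bisection that ends on the kink.

Section 2 defines the algorithms. Section 3 gives the upper bounds, and section 4 gives the lower bound and the sharp rates. Section 5 concludes. Longer proofs are in the appendix.

### Relevant literature

Das and Kempe (2018) and Elenberg et al. (2018) analyze forward selection through weak submodularity, which Chen (2022) verifies for the population check loss. Honda and Lin (2023) prove screening properties of forward quantile procedures. Chen and Lee (2024) study selection by quantile partial correlation. Belloni and Chernozhukov (2011) treat $\ell_1$ penalization. Coordinate descent for absolute loss is known to stall at kinks (see Wu and Lange, 2008), but it does not refit. We know of no earlier statistical lower bound that separates the refitted algorithm from these alternatives.

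Our upper bounds combine known ideas. The recursion is the usual one for greedy convex approximation (Shalev-Shwartz et al., 2010), and truncation follows Barron et al. (2008). Chen et al. (2026) show that the sample check loss is approximately smooth above the scale $s\log p/n$, and use this for subgradient and hard thresholding methods. Convolution smoothing is due to Fernandes et al. (2021), and Aravkin et al. (2014) run matching pursuit on a Huberized check loss. Kato et al. (2012) discuss the difficulties that nonsmoothness causes with many fixed effects.

### Notations

The check loss is $\rho(u)=u(\tau-1\{u<0\})$, with $\tau\in(0,1)$ fixed. $P_n$ is the empirical measure, and $n\ge3$. Positive constants $c,C$ depend only on $\tau$ and the density bounds, unless stated otherwise.

## 2 Model framework and quantile forward regression

### 2.1 Model and risk

We observe $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i\le n$. The conditional $\tau$-quantile $Q(x)$ need not be linear. The excess risk of a predictor $q$ is
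$$\mathcal E(q)=E\{\rho(y-q(x))-\rho(y-Q(x))\}.$$
We write $\mathcal E(b)$ when $q(x)=x^Tb$. The sample loss is $l_n(b)=P_n\rho(y-x^Tb)$, and $\hat b_S$ is any minimizer supported on $S$.

### 2.2 Algorithms

The *gain* of covariate $j$ at $S$ is the decrease in total loss, $n\{l_n(\hat b_S)-l_n(\hat b_{S\cup\{j\}})\}$.

**Algorithm 1 ($K$-step).** Start from $S_0=\emptyset$. Obtain $S_k$ by adding to $S_{k-1}$ a covariate of largest gain. Return $\hat b_K=\hat b_{S_K}$.

**Algorithm 2 ($t$-threshold).** Follow the same path and stop when no gain exceeds $nt$.

**Algorithm 3 (smoothed).** Let $\kappa=K\log(np)/n$. Run algorithm 1 with the loss $\tilde\rho(u)=\frac12\int_{-1}^1\rho(u+\kappa w)\,dw$, and return the fit $\tilde b_K$.

Ties are broken arbitrarily, and paths stay constant after step $p$. We write $\hat Q_K$ and $\tilde Q_K$ for $x^T\hat b_K$ and $x^T\tilde b_K$ truncated to $[-\log n,\log n]$.

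## 3 Non-asymptotic upper bounds

**Assumption 1.** The observations are i.i.d. and $E|y|<\infty$.

**Assumption 2.** (Boundedness) $|x_j|\le1$ for all $j$.

**Assumption 3.** (Density) Given $x$, the response has a density that is at most $\bar f$ everywhere and at least $\underline f>0$ on $[Q(x)-1,Q(x)+1]$.

No eigenvalue condition is needed here. Let $\bar Q$ be $Q$ truncated to $[-\log n,\log n]$.

**Lemma 3.1.** *Under assumption 1, with probability at least $1-n^{-2}$,*
$$|P_nA-PA|\le C(\sqrt{\kappa PA}+\kappa)$$
*for every intersection $A$ of at most three half-spaces in the variables $(x_S,y,\bar Q(x))$, and every $|S|\le K$.*

**Theorem 3.1.** (Sample loss) *Under assumptions 1–3, with probability at least $1-n^{-2}$, every $b$ satisfies*
$$l_n(\hat b_K)\le l_n(b)+C\left(\frac{\|b\|_1^2}{K}+\|b\|_1\kappa\right),\qquad l_n(\tilde b_K)\le l_n(b)+C\left(\frac{\|b\|_1^2}{K}+\kappa\right).$$

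Define the approximation error
$$\mathcal A(V)=\min_{\|b\|_1\le V}\mathcal E(b)+E(|y|-\log n)_+.$$

**Theorem 3.2.** (Oracle inequalities) *Under assumptions 1–3, for all $V\ge0$ and $K\ge1$,*
$$E\,\mathcal E(\hat Q_K)\le2\mathcal A(V)+C\{V^2/K+(V+\log n)\kappa\},$$
$$E\,\mathcal E(\tilde Q_K)\le2\mathcal A(V)+C\{V^2/K+\kappa\log n\}.$$

The two bounds differ only by the term $V\kappa$. The next section shows that the resulting loss of rate is real.

## 4 Asymptotic lower bound and sharp rates

**Assumption 4.** (Rate conditions) The integers $N,s$ and the number $\beta>0$ depend on $n$ and satisfy
$$N\ge\log^3n,\qquad n\beta^2\ge\log n,\qquad s\beta^2\le1,\qquad n\beta N^{50}\le s\le n/N.$$

The model will have $s$ signals with coefficient $\beta$, and its smallest categories will have expected size $N$. The essential condition is that $\beta$ is below $s/n$. Assumption 4 implies $\beta\le N^{-50}$ and $s\beta\ge N^{50}$. Powers of $N$ are not optimized, and $n$ is large throughout.

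### 4.1 The design

The error $\varepsilon$ is normal with variance one and $\tau$-quantile zero, and is independent of $x$. Let $F$ be its distribution function and put $\psi(u)=\{F(u)-F(-u)\}/2$.

**Parameters.** Let $\gamma=1/(10N)$. The numbers $m+k\tau$, with integers $m$ and $|k|\le2N$, cut $[0,1]$ into at most $4N+1$ intervals. Fix $\lambda$ such that $(\lambda-\gamma,\lambda+\gamma)\subset(0,1)$ contains none of these numbers. Put
$$M=\lceil n\beta^2N^{10}\rceil,\quad G=4\lceil1/\beta\rceil,\quad R=\lfloor\sqrt N\rfloor,\quad a=MN^{15}.$$
For $r=1,\dots,R$, put
$$\eta_r=\tfrac13\left(\tfrac45\right)^{r-1},\quad\gamma_r=\frac{\gamma(R-r)}{2R},\quad P_r=MN^3(\lambda+\gamma_r),\quad\xi_r=\frac{\eta_rM\lambda}{P_r}.$$
Define $\mu_r$ by $MN^8\psi(\mu_r)=P_r$. Then $\xi_r\le N^{-3}$ and $0<\mu_r\le CN^{-5}$.

Let $(\sigma_{jg})$ be the $s\times G$ matrix with columns $\pm\cos(2\pi jk/s)$ and $\pm\sin(2\pi jk/s)$, $k=1,\dots,G/4$. Since $G/4<s/2$, its rows and columns sum to zero and its squared operator norm is $s$. Also $\sum_g|\sigma_{jg}|\ge G/2$ for each $j$.

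**Categories.** Each observation belongs to one category. A *cell* is a category of probability $N/n$, and a *group* is a set of cells. There are $G$ disjoint *blocks*. Each block contains a target group $T$ of $M$ cells and, for each *round* $r\le R$:

- a lock group $L_r$ of $MN^3$ cells;
- two flat groups $F_{r,1}$ and $F_{r,-1}$, of $MN^8$ cells each;
- one category $I_r$ of probability $MN^{15}/n$.

Since $GM\le10n\beta N^{10}$, summing over all blocks gives
$$\#\{\text{cells in groups}\}\le n\beta N^{19},\qquad P(\text{some }I_r)\le\beta N^{26}.\tag{1}$$
There are also $\lfloor n/(4N)\rfloor$ *idle* cells. The remaining probability, at least $1/2$, goes to one category $\star$.

**Covariates.** Let $\omega,w_1,\dots,w_s$ be independent uniform signs, independent of the category. We set $x=\omega\tilde x$, where $\tilde x$ has four kinds of coordinates. Each is zero except where specified.

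- *Signals.* For $j\le s$, signal $j$ equals $w_j$ on $\star$. It equals $N^{-6}\sigma_{jg}$ on the target of block $g$, and $\mu_r/(s\beta)$ on every $I_r$.
- *Contrasts.* A group with cells $1,\dots,m$ has the Helmert contrasts $h_k=1_{\{k\}}-\frac1{k-1}1_{\{1,\dots,k-1\}}$ for $2\le k\le m$.
- *Switches.* For each block, round $r$ and $e=\pm1$,
$$\chi_{r,e}=N^{-7}(1+e\xi_r)1_{I_r}+1_{L_r}+N^{-2}1_{F_{r,e}}+e\eta_r1_T.$$
- *Dummies.* Each idle cell has its indicator.

The response is $y=x^Tb_0+\varepsilon$. The vector $b_0$ equals $\beta$ on the signals, $a$ on the contrasts, and zero elsewhere. Let $b^*$ keep only its signal coefficients.

Each part of a switch has one role. The category $I_r$ makes it worth selecting, and the lock fixes its coefficient. The flat group makes it almost uncorrelated with everything else. The last term moves the fit on the target up or down.

**Lemma 4.1.** *Under assumption 4, the model satisfies assumptions 1–3 and the following.*

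*(i) $Ex=0$, $p\le2n/N$, $\|b_0\|_0\le2s$, and each signal has variance at least $1/2$.*

*(ii) The correlation matrix tends to the identity in operator norm. So does the sample Gram matrix scaled to unit diagonal, in probability.*

*(iii) $\mathcal E(b^*)+E(|y|-\log n)_+\le s\beta^2/N^3$.*

### 4.2 The greedy path

For a category $c\ne\star$, let
$$\Lambda_c(u)=\sum_{i\in c}\rho(\varepsilon_i-\omega_iu).$$
This is its loss when $\tilde x^T(b-b_0)=u$ there. For a group $A$, let
$$\Phi_A(\ell)=\min\Big\{\sum_{c\in A}\Lambda_c(u_c):\frac1{|A|}\sum_{c\in A}u_c=\ell\Big\}-\sum_{c\in A}\min\Lambda_c.$$
The contrasts span the zero-sum functions on $A$, and $\tilde x^Tb_0$ sums to zero on $A$. Suppose all contrasts are included and the other covariates contribute the level $\ell$ on $A$. Then the refitted loss on $A$ is $\Phi_A(\ell)$ plus a constant.

**Lemma 4.2.** *There are deterministic $\Theta\in[cN^{-3/2},1]$ and $\Gamma$ such that the following hold with probability tending to one.*

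*(i) $\max_i|\varepsilon_i|\le\log n$. Each category $c\ne\star$ of expected size $m$ has $m/2+O(\sqrt{m\log n})$ observations of each sign $\omega$. Also $\sup_u|\Lambda_c'(u)-m\psi(u)|=O(\sqrt{m\log n})$.*

*(ii) For every signal $j$ and every $u$,*
$$\sum_{i\in\star}\{\rho(y_i-ux_{ij})-\rho(y_i)\}\ge cn\min(u^2,|u|)-Cn\beta|u|.$$

*(iii) Each $\Phi_A$ is convex, nonnegative and $2N|A|$-Lipschitz, and vanishes on $[-N^{-2},N^{-2}]$. There is $\theta_A\le1$ such that*
$$\Phi_A(\ell)-\Phi_A(\theta_A)\ge|A|\{\lambda(\ell-\theta_A)+\gamma|\ell-\theta_A|\}\quad\text{for all }\ell,\tag{2}$$
$$|\theta_A-\Theta|\le N^{-4},\qquad\big|\lambda\theta_A-\Phi_A(\theta_A)/|A|-\Gamma\big|\le N^{-4}.\tag{3}$$

*(iv) At least $cn/N$ idle cells are* misleading, *meaning that $\Lambda_c'(N^{-1/2})\le-1$.*

Part (iii) supplies the flat interval and the kink. The next three lemmas are deterministic statements on this event.

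**Lemma 4.3.** (Contrasts come first)

*(i) If $S$ contains no signal, every signal has gain at most $CM$.*

*(ii) Suppose $S$ contains only contrasts and dummies, and misses some contrast. Then every switch has gain at most $CMN^{15}$, and some contrast has gain at least $MN^{16}/30$.*

Call $S$ *orderly* if it contains all contrasts and no signal, and each block has a depth $k\in\{0,\dots,R\}$ with two properties. First, the selected switches of the block are $\chi_{1,e_1},\dots,\chi_{k,e_k}$ for some signs $e_r$. Second,
$$|\ell-\theta_T|\le1.1\,\Theta\,(4/5)^k,\qquad\text{where }\ell=\sum_{r\le k}e_r\eta_r\theta_{L_r}.\tag{4}$$

**Lemma 4.4.** (Bisection) *If $S$ is orderly and some block has depth less than $R$, the next greedy step gives an orderly set.*

**Lemma 4.5.** (Blocking) *If $S$ is orderly and all blocks have depth $R$, every signal and every unselected switch has gain at most $ne^{-\sqrt N/5}$.*

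**Theorem 4.1.** (Lower bound) *Fix any $\tau\in(0,1)$ and let assumption 4 hold. In the model of section 4.1, with probability tending to one and for any tie-breaking:*

*(i) Algorithm 1 selects no signal in its first $cn/N$ steps. Algorithm 2 selects no signal for any $t\ge e^{-\sqrt N/5}$. All these fits have excess risk at least $cs\beta^2$.*

*(ii) Every fit on the whole path has excess risk at least $c\min(s\beta^2,1/N)$.*

*The risk bounds hold with or without truncation.*

*Proof.* A dummy is the only covariate that is nonzero on its cell, so selecting it changes no other gain. By lemma 4.3, all contrasts enter before any signal or switch. The resulting set is orderly with all depths zero, by (3). By lemma 4.4, the path stays orderly until all depths equal $R$.

The dummy of a misleading cell has gain at least $N^{-1/2}>ne^{-\sqrt N/5}$. By lemma 4.5, all such dummies enter before any signal. The same lemma shows that algorithm 2 stops before selecting a signal.

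A prediction error $u$ costs at least $c\min(u^2,|u|)$ in conditional risk. A fit without signals is zero on $\star$, where $Q=\omega\beta\sum_jw_j$. By the Paley–Zygmund inequality, $|Q|\ge\beta\sqrt s/2$ there with probability at least $c$. This proves (i).

A fit on the path that contains a signal contains all misleading dummies. Each has coefficient at least $N^{-1/2}$ and contributes at least $c/n$ to the excess risk. This proves (ii). □

*Remark 4.1.* The model is easy for least squares. Kozbur (2020, theorem 1) gives squared prediction error $O(s\log p/n)$ for least squares forward regression with a suitable threshold. His result requires that the standardized covariates have sample eigenvalues bounded below and $\|P_nx\varepsilon\|_\infty=O(\sqrt{\log p/n})$. Both hold here, by lemma 4.1 and because $\omega\varepsilon$ is symmetric, sub-Gaussian and independent of $\tilde x$.

In contrast, take $s=n^\sigma$ with $1/2<\sigma\le2/3$, $N=\lceil\log^3n\rceil$ and $\beta=s/(nN^{50})$. Theorem 4.1 then gives excess risk at least $s^3/n^2$ up to logarithms. So the rate $s\log p/n$ is already lost beyond $s=\sqrt n$.

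*Remark 4.2.* The covariates other than signals have small variances, so it is the correlation matrix that is close to the identity. The contrast effects are large but rare, and their total effect on the risk is negligible by lemma 4.1(iii). The example lies outside the assumptions of Chen (2022) and does not contradict his theorems.

### 4.3 Sharp rates

Fix $D\ge1$, and fix density bounds that admit the normal error above. Let $\mathcal P_n$ be the set of distributions that satisfy assumptions 1–3 with $p\le n^D$. Constants may now depend on $D$.

**Corollary 4.1.** *Let $V=n^\nu$ with $0<\nu\le1/3$. For large $n$,*
$$\frac{c}{\log^{75}n}\sqrt{\frac{V^3}n}\le\sup_{\mathcal P_n}\Big\{\inf_KE\,\mathcal E(\hat Q_K)-2\mathcal A(V)\Big\}\le C\sqrt{\frac{V^3\log n}n}.$$
*For $\tilde Q_K$, the same supremum is at most $CV\log n/\sqrt n$.*

*Proof.* For the upper bounds, use theorem 3.2 with $K=\lceil\sqrt{nV/\log n}\rceil$ and $K=\lceil V\sqrt n/\log n\rceil$, respectively.

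For the lower bound, take $N=\lceil\log^3n\rceil$, $s=\lceil\sqrt{nV}N^{25}\rceil$ and $\beta=V/s$. Assumption 4 holds, and $s\beta^2\asymp\sqrt{V^3/n}\,N^{-25}$ is at most $1/N$. Apply theorem 4.1(ii) and lemma 4.1(iii). □

**Corollary 4.2.** (The sparsity threshold) *Let $s=\lfloor n^\sigma\rfloor$ with $0<\sigma<1$. Consider sequences in $\mathcal P_n$ such that $E(|y|-\log n)_+\to0$ and $\mathcal E(b)\to0$ for some $s$-sparse $b$ with $\|b\|_2\le1$. Let $K_n=\lceil s\log n\rceil$.*

*(i) If $\sigma<2/3$, then $E\,\mathcal E(\hat Q_{K_n})\to0$ for every such sequence.*

*(ii) If $\sigma>2/3$, there is such a sequence with $P\{\min_K\mathcal E(\hat Q_K)\ge c\}\to1$. It consists of $2s$-sparse linear models with Gaussian errors and correlation matrix tending to the identity.*

*(iii) For every $\sigma<1$, $E\,\mathcal E(\tilde Q_{K_n})\to0$ for every such sequence.*

*Proof.* Parts (i) and (iii) follow from theorem 3.2 with $V=\sqrt s$.

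For (ii), take $\beta=s^{-1/2}$ and $N=\lceil\log^3n\rceil$. Replace the idle cells by $\lfloor n/4\rfloor$ categories of probability $1/n$, each with its dummy. This leaves the blocks, lemma 4.1(iii) and the convergence of the population correlation matrix unaffected, and $p\le n$.

Now call an idle category misleading if it contains exactly one observation, and that observation has $|\varepsilon|\ge1$. By the Poisson argument of appendix A.5, at least $cn$ are misleading with probability tending to one. Each has gain at least $\min(\tau,1-\tau)$, and contributes at least $c/n$ to the excess risk once selected. The proof of theorem 4.1 now gives a constant lower bound along the whole path. □

## 5 Conclusion

With bounded covariates, quantile forward regression loses a factor $\sqrt V$ over $\ell_1$ balls, and its boundary of consistency is $s=n^{2/3}$. Near orthogonality does not remove this loss, but a small amount of smoothing does. Smoothing therefore has a statistical role in greedy selection as well as a computational one.

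Our lower bound is asymptotic and carries large logarithmic factors, so it makes no claim about moderate samples. We have not treated a forced intercept. Nor does the example cover covariates that remain bounded after standardization.

## A Proofs

### A.1 Proof of lemma 3.1

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, theorem 5.1). For a class with shatter coefficient $\mathbb S$, put $d=\{\log\mathbb S(2n)+\log(4/\delta)\}/n$. Each of
$$PA-P_nA\le2\sqrt{d\,PA},\qquad P_nA-PA\le2\sqrt{d\,P_nA}$$
holds uniformly over the class with probability at least $1-\delta$.

For our class, Sauer's lemma gives $\log\mathbb S(2n)\le K\log(p+1)+3(K+3)\log(2n+1)$. Take $\delta=n^{-2}/2$, so that $d\le C\kappa$, and solve the second inequality for $P_nA$. □

### A.2 Proof of theorem 3.1

On the event of lemma 3.1, every $K$-sparse $b'$ and every $u\ge0$ satisfy
$$P_n(|y-x^Tb'|\le u)\le C(u+\kappa).\tag{5}$$
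Put $V=\|b\|_1$ and $e_k=l_n(\hat b_k)-l_n(b)$, and fix $k<K$. By optimality, there are subgradients $a_i$ of $\rho$ at the current residuals with $P_n(ax_j)=0$ for all $j\in S_k$. Convexity then gives $e_k\le V\max_j|P_n(ax_j)|$.

Suppose $e_k>0$, and move the maximizing coefficient by $u>0$ in the descent direction. The linear term is at most $-ue_k/V$. An observation with residual $v$ has remainder at most $u1\{|v|\le u\}$. By (5),
$$e_{k+1}\le e_k-ue_k/V+Cu^2+Cu\kappa.$$
Taking $u=\delta V$ gives
$$e_{k+1}-CV\kappa\le(1-\delta)(e_k-CV\kappa)+C\delta^2V^2,\qquad0\le\delta\le1.$$
This also holds when $e_k\le0$, because $e_{k+1}\le e_k$. Induction with $\delta=2/(k+2)$ yields $e_K\le CV\kappa+4CV^2/(K+2)$.

For $\tilde\rho$, the remainder is at most $\min(u,u^2/\kappa)1\{|v|\le u+\kappa\}$. By (5), its average is at most $Cu^2$. The recursion therefore holds for the smoothed loss without the term $CV\kappa$. Finally, $0\le\tilde\rho-\rho\le\kappa$. □

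### A.3 Proof of theorem 3.2

Let $B=\log n$ and let $q$ be a truncated $K$-sparse linear predictor. Then
$$D_q:=\rho(y-q)-\rho(y-\bar Q)=\int_0^{2B}(Z_v^++Z_v^-)\,dv,$$
where
$$Z_v^+=1\{q-\bar Q>v\}(1\{y\le\bar Q+v\}-\tau),\qquad Z_v^-=1\{q-\bar Q<-v\}(\tau-1\{y\le\bar Q-v\}).$$
On $\{q-\bar Q>v\}$ we have $\bar Q<B$, and hence $\bar Q\ge Q$. Thus $PZ_v^+\ge\underline f\min(v,1)P(q-\bar Q>v)$.

That set equals $\{x^Tb-\bar Q>v\}\cap\{B-\bar Q>v\}$, where $b$ is the coefficient vector of $q$. So lemma 3.1 and the inequality of arithmetic and geometric means give
$$PZ_v^+\le2P_nZ_v^++C\kappa/\min(v,1).$$
The same holds for $Z_v^-$. Integrating, with the trivial bound for $v<1/n$, gives $PD_q\le2P_nD_q+C\kappa\log n$.

Truncation raises the loss of an observation by at most $(|y|-B)_+$. Let $b$ attain the minimum in $\mathcal A(V)$. For either algorithm,
$$P_nD_q\le l_n(b)-P_n\rho(y-\bar Q)+P_n(|y|-B)_++\mathrm{rem},$$
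where rem is the corresponding remainder in theorem 3.1.

Outside the event of lemma 3.1, we have $|D_q|\le2B$, and the fitted sample loss is at most $l_n(0)+\kappa\le l_n(b)+V+\kappa$. This case adds at most $C(B+V+\kappa)n^{-2}$ in expectation, which the stated bounds absorb. Take expectations and use $\mathcal E(\bar Q)\ge0$. □

### A.4 Proof of lemma 4.1

Assumptions 1–3 and part (i) follow from the construction and (1).

(ii) Define the main part of a signal as its restriction to $\star$, and that of a switch as its restriction to its flat group. Contrasts and dummies are their own main parts. The main parts are mutually orthogonal. Their second moments are at least $1/2$ for signals and equal $MN^5/n$ for switches.

For a combination of signals with coefficients $b$, the remainder has second moment at most
$$\Big(N^{-12}\frac{MN}{n}s+\frac{N^{26}}{s\beta}\Big)\|b\|_2^2\le\frac CN\|b\|_2^2.$$
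For a combination of switches, it is at most $C(MN^4/n)\|b\|_2^2$, since blocks are disjoint and $\sum_r\eta_r^2\le1$. So in any linear combination, the remainder has $L_2$ norm $O(N^{-1/2})$ times that of the main part. This proves the population claim.

On each category other than $\star$, $(x^Tb)^2$ is constant. By Bernstein's inequality, all category frequencies are $1+o_P(1)$ times their probabilities, uniformly. On $\star$, the signals form a matrix of independent signs with $n_\star\asymp n$ rows and $s=o(n)$ columns. Its singular values are $\sqrt{n_\star}+O_P(\sqrt s)$ (Vershynin, 2012, theorem 5.39). The sample claim follows.

(iii) We have $|\sum_kh_k|\le1+\log n$. By (1),
$$E|x^T(b_0-b^*)|\le a(1+\log n)\beta N^{20}\le n\beta^3N^{46}\le s\beta^2/N^4.$$
This bounds $\mathcal E(b^*)$. It also bounds $E(|y|-\log n)_+$ up to an additive $n^{-2}$, because $x^Tb^*+\varepsilon$ is sub-Gaussian with a bounded constant. □

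### A.5 Proof of lemma 4.2

(i) Away from its breakpoints,
$$\Lambda_c'(u)=\sum_{i\in c}\omega_i(1\{\varepsilon_i<\omega_iu\}-\tau).\tag{6}$$
Apply Bernstein's inequality to the counts, and the Dvoretzky–Kiefer–Wolfowitz inequality to the errors of each sign. Then take a union bound over at most $n$ categories. The bound on $\max_i|\varepsilon_i|$ follows from the Gaussian tail.

(ii) Repeat this argument on $\star$, with sign $x_j$ and error $\varepsilon+\beta\sum_{l\le s,\,l\ne j}x_l$. This error is independent of $x_j$. Its density is at most one, and is at least $c$ on $[-1,1]$ because $s\beta^2\le1$.

The slope at $u$ is therefore $nP(\star)\psi_\star(u-\beta)+O(\sqrt{n\log n})$. Here $\psi_\star$ is odd and 1-Lipschitz, and $\psi_\star(u)\ge c\min(u,1)$ for $u\ge0$. Use $\sqrt{n\log n}\le n\beta$ and integrate.

(iii) We first let the sample size be Poisson with mean $n$, so that the cells are i.i.d. Conditioning on the size being $n$ multiplies failure probabilities by at most $3\sqrt n$.

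Call a cell *regular* if it has at most $2N$ observations, $\Lambda_c'(1)>1$ and $\Lambda_c'(-1)<-1$. A cell is irregular with probability at most $e^{-cN}$. For a regular cell, let $[m_c^-,m_c^+]$ be the set of minimizers of $\Lambda_c$.

By (6) and the choice of $\lambda$, no slope of a regular $\Lambda_c$ lies in $(\lambda-\gamma,\lambda+\gamma)$. Hence $\Lambda_c(u)-\lambda u$ has a unique minimizer $\theta_c\ge m_c^+$, and
$$\Lambda_c(u)-\Lambda_c(\theta_c)\ge\lambda(u-\theta_c)+\gamma|u-\theta_c|.\tag{7}$$
Put $\Gamma_c=\lambda\theta_c-\Lambda_c(\theta_c)+\min\Lambda_c$, which lies in $[\lambda m_c^+,\lambda\theta_c]$. The four numbers $m_c^\pm,\theta_c,\Gamma_c$ lie in $[-1,1]$. Set them to zero on irregular cells.

Define $\Theta=E\theta_c$, $\Gamma=E\Gamma_c$ and $\Delta=Em_c^+\le\Theta$. Reversing all signs $\omega_i$ shows that $Em_c^-=-\Delta$.

We claim that $\Delta\ge cN^{-3/2}$. With probability at least $cN^{-1/2}$, the two signs occur equally often in the cell, say $k\in[N/4,N]$ times each. Then (6) equals $\#\{i:\omega_i\varepsilon_i<u\}-k$. So $m_c^+-m_c^-$ is the gap between the two middle values of the $\omega_i\varepsilon_i$.

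Condition on the $k$ smallest values and their labels. If the largest of them is at most one, as it is in a regular cell, the other values are independent with densities at most $C$. For small enough $c$, the gap is then below $c/N$ with probability at most $1/2$. Subtracting the probability of irregularity gives $2\Delta\ge cN^{-3/2}$.

Every group has at least $N^{10}$ cells. By Hoeffding's inequality, all four averages are within $N^{-4}$ of their means in every group, and all cells are regular, except with probability $Cne^{-cN}$.

The function $\Phi_A$ vanishes between the averages of $m_c^-$ and $m_c^+$, and this interval contains $[-N^{-2},N^{-2}]$. Let $\theta_A$ be the average of the $\theta_c$. Summing (7) shows that $(\theta_c)$ attains $\Phi_A(\theta_A)$, which gives (2) and (3). Convexity is preserved by partial minimization. Shifting all $u_c$ equally gives the Lipschitz bound.

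(iv) In the Poisson model, $\Lambda_c'(N^{-1/2})$ is compound Poisson with bounded jumps, mean $O(\sqrt N)$ and variance $(1+o(1))N\tau(1-\tau)$. By the central limit theorem, it is at most $-1$ with probability at least $c$. Apply Hoeffding's inequality to the idle cells. □

### A.6 Proof of lemma 4.3

(i) By (1) and lemma 4.2(i), the absolute sample entries of a signal sum to at most $20n\beta N^5$ on the targets. They sum to at most $n\beta$ on the categories $I_r$. A coefficient $u$ therefore changes the refitted loss outside $\star$ by at most $21n\beta N^5|u|$.

No covariate in $S$ acts on $\star$. By lemma 4.2(ii) and $\beta N^5\to0$, the gain is at most
$$\sup_u\{Cn\beta N^5|u|-cn\min(u^2,|u|)\}\le Cn\beta^2N^{10}\le CM.$$

(ii) *Switches.* A switch with coefficient $b$ changes the refitted loss on the groups by at most $6MN^7|b|$. No covariate in $S$ acts on $I_r$, where the fitting error is $u=N^{-7}(1+e\xi_r)b-\mu_r$.

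By lemma 4.2(i), the loss on $I_r$ rises by at least $MN^{15}(c|u|-C)$. Since $6MN^7|b|\le12MN^{14}(|u|+1)$, the gain is at most $CMN^{15}$.

*Contrasts.* Take a group whose set $U$ of unselected contrasts is nonempty. Let $v_c$ be the true value minus the fitted value on cell $c$. The feasible vectors $v$ are exactly those with
$$\sum_cv_c=0,\qquad v_k=a+\frac1k\sum_{c\le k}v_c\quad(k\in U).\tag{8}$$

Setting the errors to zero changes the loss of the group by at most $MN^{10}$, uniformly in $v$. The resulting cell losses are linear on each side of zero, with absolute slopes $(1/2+o(1))N$. Divide them by the largest slope, to get costs $\phi_c$ with absolute slopes in $[0.98,1]$. It suffices to show that dropping one constraint in $U$ lowers $\min\sum_c\phi_c(v_c)$ by at least $a/10$.

Let $J_k(m)$ be the least cost of cells $1,\dots,k$, subject to $\sum_{c\le k}v_c=m$ and the constraints in $U$ of index at most $k$. It is convex. Let $g_k(u)$ be its left derivative at $m=ku$. We claim that, for $u\le0$,
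$$g_k(u)\le\zeta(u):=\begin{cases}0,&u\le-a,\\1-e^{-2-u/a},&-a<u\le0.\end{cases}\tag{9}$$
The function $\zeta$ is nonnegative and nondecreasing, and (9) holds for $k=1$.

If $k\notin U$, then $J_k$ is the infimal convolution of $J_{k-1}$ and $\phi_k$. Its slope is that of $J_{k-1}$, clipped to the slope range of $\phi_k$. Hence $g_k(u)\le\zeta(ku/(k-1))\le\zeta(u)$.

If $k\in U$, then $J_k(m)=\phi_k(a+m/k)+J_{k-1}(m(k-1)/k-a)$. Thus
$$g_k(u)=\frac1k\phi_k'(a+u)+\frac{k-1}kg_{k-1}\Big(u-\frac a{k-1}\Big),$$
with left derivatives. For $u\le-a$, both terms are nonpositive. For $-a<u\le0$, note that $1-\zeta(u')\ge e^{-2-u'/a}$ on $[-2a,0]$. Therefore
$$1-g_k(u)\ge\frac{k-1}ke^{1/(k-1)}e^{-2-u/a}\ge e^{-2-u/a}.$$
This proves (9).

Now let $v$ be optimal, and drop the constraint $k=\max U$. Put $m=\sum_{c\le k}v_c$ and $m'=m-v_k$.

Suppose $m'\le0$. The old cost is at least $J_{k-1}(m')+0.98(|v_k|+|m|)$. By (9), the new cost is at most $J_{k-1}(0)\le J_{k-1}(m')+(1-e^{-2})|m'|$. The decrease is at least $(|v_k|+|m|)/10$, which is at least $a/10$ by (8).

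Suppose $m'>0$. Then (8) gives $m>m'$ and $v_k\ge a$. Set $v_k=0$ and multiply all later entries by $m'/m$. This is feasible and saves at least $0.98a$. □

### A.7 Proof of lemma 4.4

At an orderly set, the loss separates across blocks. Fix a block of depth $k$, with level $\ell$ as in (4). Write $\theta=\theta_T$ and $b_r=\theta_{L_r}$. By (3), these numbers lie in $[0.9\Theta,1.1\Theta]$.

Put $\Psi(u)=\Phi_T(u)-\Phi_T(\theta)-M\lambda(u-\theta)$. This function is convex, and
$$\gamma M|u-\theta|\le\Psi(u)\le3MN|u-\theta|.\tag{10}$$
Put $W_r(u)=\Lambda_{I_r}(N^{-7}u-\mu_r)-\Lambda_{I_r}(-\mu_r)$. This function is also convex. By lemma 4.2(i) and the definition of $\mu_r$,
$$W_r'(u)=-P_r+O(MN)\qquad\text{for }|u|\le2.\tag{11}$$
Since $P_r\ge\lambda MN^3$, it follows that
$$-\xi_rW_r'(u)/\eta_r=M\lambda+O(MN^{-2})\qquad\text{for }|u|\le2.\tag{12}$$

*Step 1: the coefficients are locked.* With coefficient $b$, the switch $\chi_{r,e}$ contributes
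$$U_{r,e}(b)=W_r((1+e\xi_r)b)+\Phi_{L_r}(b)+\Phi_{F_{r,e}}(b/N^2)$$
to the loss outside the target. The last term is nonnegative and vanishes at $b_r$.

Bound the first term by its tangent at $b_r$, and the second by (2). Using (11), $P_r\xi_r\le M$ and $\gamma_r\le\gamma/2$, we get
$$U_{r,e}(b)-U_{r,e}(b_r)\ge\tfrac14\gamma MN^3|b-b_r|\ge2MN|b-b_r|.\tag{13}$$
The function $\Phi_T$ is $2MN$-Lipschitz and $\eta_r\le1$. So whenever a round has exactly one selected switch, $b_r$ is an optimal coefficient for it. This holds whatever else is added to the target level.

*Step 2: unused rounds are ranked in order.* For $r>k$, put $d_r=\eta_rb_r$. By step 1, the gain of $\chi_{r,e}$ is
$$-U_{r,e}(b_r)+\Phi_T(\ell)-\Phi_T(\ell+ed_r).\tag{14}$$
By (11), this equals
$$\{MN^3\lambda b_r-\Phi_{L_r}(b_r)\}+MN^3\gamma_rb_r+O(MN\Theta).$$
Inequality (2) at level zero shows that the term in braces is at least $\gamma MN^3b_r$. The gain is thus at least $MN^2\Theta/20\ge cMN^{1/2}$. By lemma 4.3(i), it exceeds the gain of every signal.

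By (3), the gain also equals $MN^3(\Gamma+\gamma_r\Theta)+O(MN\Theta)$. Consecutive main terms differ by at least $MN^{3/2}\Theta/20$. So round $k+1$ beats all later rounds.

*Step 3: a used round offers little.* Add the second switch of a round $r\le k$. Let $b$ be the sum of the coefficients of $\chi_{r,1}$ and $\chi_{r,-1}$, and let $q$ be their difference. The round contributes $W_r(b+\xi_rq)+\Phi_{L_r}(b)$ and two nonnegative flat terms. It adds $\eta_rq$ to the target level.

Currently $b=b_r$, $q=e_rb_r$, and the flat terms are zero. The other rounds stay locked by step 1. Put $u=\eta_r(q-e_rb_r)$, and bound $W_r$ by its tangent at the current point. As in (13), the terms in $b-b_r$ have a nonnegative sum. By (12), the total loss changes by at least
$$\Psi(\ell+u)-\Psi(\ell)-\delta u$$
for some $\delta$ with $|\delta|\le\gamma M$. By (10), $\Psi(\ell+u)\ge\delta(\ell+u-\theta)$. Hence
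$$\text{gain of the second switch}\le4MN|\ell-\theta|.\tag{15}$$
By (4), this is $O(MN\Theta)$. It is below the gain of any unused round in any block.

*Step 4: the sign performs a bisection.* By steps 2 and 3, the next covariate is a dummy or a switch from round $r=k+1$ of some block. A dummy leaves the set orderly.

For a switch, the flat terms in (14) vanish and the lock terms are the same for both signs. By (12), the gain of $\chi_{r,1}$ minus that of $\chi_{r,-1}$ is
$$\Psi(\ell-d_r)-\Psi(\ell+d_r)+O(d_rMN^{-2}).$$
The slopes of $\Psi$ are at most $-\gamma M$ to the left of $\theta$ and at least $\gamma M$ to the right. So if $|\ell-\theta|\ge d_r$, the selected sign moves the level toward $\theta$. In all cases, the new level $\ell'$ satisfies
$$|\ell'-\theta|\le\max(|\ell-\theta|-d_r,\,2d_r).$$
Put $H=\Theta(4/5)^k$. Then $|\ell-\theta|\le1.1H$ and $0.3H\le d_r\le0.4H$. Thus $|\ell'-\theta|\le0.8H$, which gives (4) at depth $k+1$. □

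### A.8 Proof of lemma 4.5

Let $\epsilon=1.1(4/5)^R$. By (4) and (15), every unselected switch has gain at most $4MN\epsilon$.

Give signal $j$ the coefficient $u$. By lemma 4.2(ii), the loss on $\star$ falls by at most $Cn\beta|u|$. The entries of the signal on the categories $I_r$ affect the loss by at most $n\beta|u|$, whatever the other coefficients are. We may delete these entries at that cost.

The signal then only shifts the target level of block $g$ by $N^{-6}\sigma_{jg}u$. By step 1 of appendix A.7, the switch coefficients remain optimal. Since $\sum_g\sigma_{jg}=0$, the terms in $\lambda$ cancel. By (10), the refitted loss of the blocks changes by
$$\sum_g\{\Psi_g(\ell_g+N^{-6}\sigma_{jg}u)-\Psi_g(\ell_g)\}\ge\tfrac12\gamma MGN^{-6}|u|-4MNG\epsilon.$$
The coefficient of $|u|$ is at least $n\beta N^3/5$, which exceeds $(C+1)n\beta$. So the gain of the signal is at most $4MNG\epsilon$.

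Finally, $MNG\le10n\beta N^{11}=o(n)$ and $(4/5)^R\le e^{-\sqrt N/5}$. □
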